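\documentclass[preprint,11pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Split}{\textsc{Split}}

\begin{document}

\begin{frontmatter}
\title{Simpler Balanced Flow Computation Using Two Monotone Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Darwish and Mehlhorn showed that a balanced flow in an equality network with $n$ buyers, $n$ goods and $m$ edges can be found in time $O(nm\log(n^2/m))$. Their proof rests on the block structure of balanced flows and on the breakpoint algorithm of [Gallo et al.\ 1989]. We give a short proof that invokes neither. Correctness is read off a single residual network. For the running time we cite only the more basic result of Gallo et al.\ that the preflow algorithm can be resumed along a monotone sequence of parameter values. No network is contracted, and no flow is passed between recursive calls.
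\end{abstract}
\end{frontmatter}

\section{Introduction}

Several combinatorial algorithms for linear Fisher and Arrow-Debreu markets~\cite{DPSV,DuanMehlhorn} repeatedly solve the following problem. The prices are fixed, the buyers are to spend as much as possible, and the money that remains is to be spread among them as evenly as possible.

The input is an \emph{equality network} $N$. Its nodes are a source $s$, a sink $t$, a set $B$ of $n$ buyers and a set $C$ of $n$ goods. Its $m$ edges are of three kinds:
\begin{enumerate}
\item For every buyer $b$, an edge $(s,b)$ whose capacity is the budget $e_b>0$.
\item For every good $c$, an edge $(c,t)$ whose capacity is the price $p_c>0$.
\item Edges of infinite capacity from buyers to goods, at least one at every buyer and every good.
\end{enumerate}
Under a flow $f$, buyer $b$ \emph{spends} $f(s,b)$ and has \emph{surplus} $r(b)=e_b-f(s,b)$. A maximum flow is \emph{balanced} if no maximum flow has a smaller value of $\sum_b r(b)^2$. Such a flow exists by compactness.

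Devanur et al.~\cite{DPSV} find a balanced flow with $O(n)$ maxflow computations, by splitting the network recursively at the average surplus. Darwish and Mehlhorn~\cite{DM} reduce the time to $O(nm\log(n^2/m))$. The connection between even flows and nested cuts that they exploit goes back to Megiddo~\cite{Megiddo} and Fujishige~\cite{Fujishige}. It gives the same bound for lexicographic flow sharing~\cite{GGT} and for quadratic allocation in networks~\cite{HochbaumHong}. Every proof of the bound that we know uses or adapts the \emph{breakpoint algorithm} of Gallo, Grigoriadis and Tarjan~\cite{GGT}. That algorithm contracts the network as it recurses and hands flows from one call to the next, so its analysis has to follow a preflow computation through a changing network. Beines et al.~\cite{Beines} give a simpler breakpoint algorithm, but their bound is $O(n^2m)$.

We simplify both parts of the argument. For correctness, \cite{DM} imports the uniqueness and the block structure of the surpluses from~\cite{DPSV,DuanMehlhorn}, and then determines the minimum cuts by two exchange arguments on cuts. We write down a maximum flow and see what the source can reach (Lemma~\ref{cut}). For the running time, we keep the network fixed throughout a call and start each recursive call from scratch on at most half of the nodes. The preflow algorithm can then stay a black box, and a short charging argument (Lemma~\ref{race}) replaces the analysis of the breakpoint algorithm.

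The simplification lies in this arrangement; the underlying ideas are borrowed. Splitting at the average is from~\cite{Fujishige,DPSV}, and the local optimality condition that we use is from~\cite{DPSV}. Tarjan et al.~\cite{Tarjan} derive the solutions for all parameter values from one balanced flow. Running a forward and a backward computation side by side, and keeping the one that suits the larger part, is the key idea of the breakpoint algorithm~\cite{GGT}; see also Gusfield and Martel~\cite{GusfieldMartel}, who handle parameter values in arbitrary order.

Section~\ref{PF} states the one result that we use beyond textbook flow theory. Section~\ref{Algo} contains the algorithm and its analysis.

\section{Monotone Parametric Flows}\label{PF}

Arithmetic operations have unit cost. In time bounds we read $\log x$ as $\ln(2+x)$, so that this factor stays bounded away from zero. Infinite capacities may be replaced by $1+\sum_b e_b$.

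For $U\subseteq B\cup C$ and $\lambda\ge0$, let $N_U(\lambda)$ be the subnetwork of $N$ induced by $U\cup\{s,t\}$, with the capacity of each edge $(s,b)$ lowered to $\max(0,e_b-\lambda)$. For $U=B\cup C$ this is the parametric network of~\cite{DM}. Let $X_U(\lambda)$ be the set of nodes of $U$ that $s$ can reach in the residual network of a maximum flow of $N_U(\lambda)$. Together with $s$, it is the smallest source side of a minimum cut, so it does not depend on the maximum flow chosen.

Raising capacities at the source, or lowering them at the sink, lets the preflow algorithm of Goldberg and Tarjan~\cite{GT} continue with its current distance labels. This has the following consequence.

\begin{fact}[{\cite[Section 2]{GGT}}]\label{sweep}
Consider a network with $\nu$ nodes other than $s$ and $t$, and with $\mu\ge\nu$ edges. Let the capacities of the edges out of $s$ be non-decreasing functions of a parameter, those of the edges into $t$ non-increasing, and all others constant. Suppose that $O(\nu)$ parameter values are supplied on-line in non-decreasing order. Then a maximum flow for each value can be computed before the next is supplied, in total time $O(\nu\mu\log(\nu^2/\mu))$.
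\end{fact}

With parameter $-\lambda$, Fact~\ref{sweep} solves $N_U(\lambda)$ for a non-increasing sequence of values $\lambda$. We call this a \emph{downward sweep}. After reversing all edges and exchanging $s$ with $t$, it does the same for a non-decreasing sequence, an \emph{upward sweep}. A sweep does not search for breakpoints: choosing the values, and putting them in monotone order, is left to us.

\section{A Simpler Algorithm for Balanced Flow Computation}\label{Algo}

We will see that $X_U(\lambda)$ tells us which buyers have surplus above $\lambda$. We ask this at the average surplus, give the smaller side to a recursive call, and go on with the larger side. The values asked close in from above and from below, so two sweeps can answer them all.

\subsection{The Algorithm}

For a set $P$ of nodes, write $e(P)$ for the total budget of its buyers and $p(P)$ for the total price of its goods. The algorithm assigns a number $\lambda_b$ to every buyer and then finds the flow:
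\begin{enumerate}
\item Compute $U_0=X_{B\cup C}(0)$, and set $\lambda_b=0$ for the buyers outside $U_0$.
\item If $U_0\neq\emptyset$, call $\Split(U_0)$.
\item Return a maximum flow of the network $N'$ obtained from $N$ by giving each edge $(s,b)$ the capacity $e_b-\lambda_b$.
\end{enumerate}
The procedure $\Split(U)$ sets $P=U$ and repeats the following round:
\begin{enumerate}
\item[(a)] Set $\lambda=(e(P)-p(P))/|P\cap B|$. Compute $H=P\cap X_U(\lambda)$ and $L=P\setminus H$.
\item[(b)] If $H=\emptyset$, set $\lambda_b=\lambda$ for all buyers in $P$ and return.
\item[(c)] If $|H|\le|L|$, call $\Split(H)$ and set $P=L$. Otherwise call $\Split(L)$ and set $P=H$.
\end{enumerate}
Note that (a) works on $U$, however small $P$ has become. Lemma~\ref{race} says how $X_U(\lambda)$ is computed.

\subsection{Correctness and Complexity Analysis}

Fix any balanced flow $f$ of $N$, with surpluses $r(b)$. For a good $c$, let $r(c)$ be the largest surplus of a buyer adjacent to $c$. We need two properties of $f$:
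\begin{enumerate}
\item[(A)] Every edge $(b,c)$ has $r(b)\le r(c)$, with equality if it carries flow.
\item[(B)] If $r(c)>0$, then $(c,t)$ is saturated.
\end{enumerate}
To see them, let $b'$ be a neighbor of $c$ with $r(b')=r(c)$. If (A) failed, moving a little flow from the path $s,b,c$ to the path $s,b',c$ would preserve the flow value and decrease the sum of squares. If (B) failed, $s,b',c,t$ would be an augmenting path.

Call a subset of $B\cup C$ a \emph{band} if it is a union of level sets $\{v: r(v)=x\}$. By (A), no flow passes between a band and the other buyers and goods. Also, a band that contains a good $c$ contains the neighbor $b'$ above.

\begin{lemma}\label{cut}
For every band $U$ and every $\lambda\ge0$, we have $X_U(\lambda)=\{v\in U: r(v)>\lambda\}$.
\end{lemma}

\begin{proof}
Let $Y$ be the set on the right, and restrict $f$ to $U\cup\{s,t\}$. A buyer $b\in Y$ spends $e_b-r(b)<e_b-\lambda$. A buyer $b\in U\setminus Y$ spends at least $\max(0,e_b-\lambda)$; cancel flow on paths $s,b,c,t$ until it spends exactly this amount. By (A), these paths avoid $Y$. The result is a feasible flow of $N_U(\lambda)$.

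In its residual network, the edges out of $s$ lead exactly to the buyers in $Y$, and every good in $Y$ is reached from one of these. No residual edge leads from $Y$ to $U\setminus Y$, by (A), or from $Y$ to $t$, by (B). So the flow is maximum and $X_U(\lambda)=Y$.
\end{proof}

\begin{lemma}\label{average}
Steps 1 and 2 terminate with $\lambda_b=r(b)$ for every buyer $b$. In every round, $\lambda$ is the average surplus of the buyers in $P$, and $H=\{v\in P: r(v)>\lambda\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{cut}, $U_0=\{v: r(v)>0\}$, so step 1 is correct. We maintain the invariant that $P\subseteq U\subseteq U_0$ are non-empty bands. Then $P$ contains a buyer, and by (A) and (B) its buyers spend exactly $p(P)$. Hence $\lambda>0$ is their average surplus, and Lemma~\ref{cut} gives the formula for $H$. If $H$ is empty, no surplus in $P$ exceeds the average, so all are equal to $\lambda$. Otherwise $H$ and $L$ are non-empty bands, since some surplus is at most the average. Both are smaller than $P$, and induction on $|P|$ finishes the proof.
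\end{proof}

\begin{lemma}\label{race}
Let $\nu=|U|$, and let $\mu$ be the number of edges of $N_U$, including those at $s$ and $t$. Apart from its recursive calls, a call $\Split(U)$ made by the algorithm can be executed in time $O(\nu\mu\log(\nu^2/\mu))$.
\end{lemma}

\begin{proof}
There are at most $\nu$ rounds. Call a round \emph{downward} if $|H|\le|L|$, and \emph{upward} otherwise. By Lemma~\ref{average}, the values that follow a downward round with value $\lambda$ are averages over subsets of $L$, and so are at most $\lambda$. Likewise, those that follow an upward round exceed $\lambda$.

Keep one downward and one upward sweep on $N_U$, each of which has processed exactly the values of the earlier rounds of its own type. The current $\lambda$ is then a legal next value for both. Give it to both and execute their instructions alternately, logging all changes to memory, until one of them delivers a maximum flow. A graph search now yields $H$, and with it the type of the round. Let the sweep of that type finish its work on $\lambda$, and use the log to undo what the other sweep did in this round.

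In each round, the instructions undone outnumber the instructions kept by at most one. The instructions kept form two sweeps with at most $\nu$ values each, and Fact~\ref{sweep} bounds their number. Everything else, including building the network for the recursive call, takes time $O(\mu)$ per round.
\end{proof}

\begin{theorem}\label{main}
For every equality network with $n$ buyers, $n$ goods and $m$ edges, the algorithm returns a balanced flow in worst-case time $O(nm\log(n^2/m))$.
\end{theorem}

\begin{proof}
Since $\lambda_b=r(b)$, the flow $f$ is feasible in $N'$ and saturates all edges out of $s$. Every maximum flow of $N'$ therefore saturates them too. As a flow of $N$, it has the same value and the same surpluses as $f$, so it is balanced.

Steps 1 and 3 are single maxflow computations, which Fact~\ref{sweep} covers. In step 2, the calls at recursion depth $d$ work on disjoint sets. Their sizes satisfy $\nu_i\le 2n/2^d$, $\sum_i\nu_i^2\le4n^2$ and $\sum_i\mu_i\le m$. Put $a=n^2/m$. By concavity, $\log x\le\log a+x/a$ for all $x\ge0$, and so
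\[
\sum_i\nu_i\mu_i\log\frac{\nu_i^2}{\mu_i}
\;\le\;\frac{2n}{2^d}\sum_i\Bigl(\mu_i\log a+\frac{\nu_i^2}{a}\Bigr)
\;\le\;\frac{2nm}{2^d}\,(\log a+4).
\]
Summing over $d\ge0$ and applying Lemma~\ref{race} gives the bound.
\end{proof}

The algorithm of~\cite{DM} has the same last step. It takes for $\lambda_b$ the value at which $b$ changes sides in the minimum cut, as reported by the breakpoint algorithm. If the cut with the smallest \emph{source} side is used, Lemma~\ref{cut} says that $b$ is on the source side exactly for $0\le\lambda<r(b)$. That lemma and the first paragraph of the last proof are then the whole correctness proof for their algorithm.

This choice of cut differs from~\cite{DM}, where the smallest sink side is taken, and the difference matters. Take budgets $5$ and $1$, two goods of price $1$, and all four edges between buyers and goods. The balanced surpluses are $3$ and $1$. However, both buyers leave the smallest sink side at $\lambda=3$, which would give the second buyer the capacity $1-3<0$ in $N'$.

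\end{document}
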